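\documentclass[12pt]{article}
\usepackage[reqno]{amsmath}
\usepackage{amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[teo]{Assumption}
\newtheorem{rem}[teo]{Remark}
\newtheorem{dfn}[teo]{Definition}

\begin{document}

\begin{center}
{\large\bf On the Invertibility of the Hamiltonian Flow of Convex Bolza Problems Governed by Stochastic Differential Equations}
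\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}.\quad In this paper we ask whether the Hamiltonian trajectories of a stochastic convex Bolza problem form a flow of homeomorphisms between the subdifferential graphs of the value function. The state is an $n$-dimensional It\^o process with controlled diffusion, and the data are adapted to a Brownian filtration. The terminal cost is any closed convex function satisfying an integrability condition. The Hamiltonian has a Lipschitz gradient, and its curvature in the variable dual to the diffusion lies between $\lambda_->0$ and $\lambda_+$. The answer depends on $n$ and on $\delta=(\lambda_+-\lambda_-)/(2\sqrt{\lambda_-\lambda_+})$. If $(n-1)\delta<1$, the flow is continuous and reaches every subgradient. It consists of homeomorphisms if $(n-1)\delta\le 3/5$, and also if $(n-1)\delta\le1-\varepsilon$ and $n\ge n_0(\varepsilon)$. If $(n-1)\delta>1$, we construct a strongly convex problem in which, almost surely, the optimal trajectories issued from a whole segment end at the same point. The critical value of $\delta$ is therefore asymptotic to $1/n$. Its exact value for fixed $n\ge2$ remains open. We apply the results to linear-convex control problems with constrained controls and degenerate diffusion.

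\medskip
\noindent{\bf Keywords}: Convex Bolza problems, Method of characteristics, Stochastic Hamiltonian systems, Flows of homeomorphisms, Burkholder functions

\section{Introduction}

We consider Bolza problems whose trajectories are It\^o processes in $\R^n$. Given a Brownian motion $W$, an initial time $\tau<T$ and an initial state $\xi$, the problem is
\begin{equation}\label{P}\tag{P}
\text{Minimize }\ \E\left[\int_\tau^TL_t(\omega,x_t,v_t,\sigma_t)\,dt+g(\omega,x_T)\right]
\end{equation}
over the adapted processes with $dx_t=v_t\,dt+\sigma_t\,dW_t$ and $x_\tau=\xi$. The Lagrangian is jointly convex in $(x,v,\sigma)$, the terminal cost is convex, and both may take the value $+\infty$. The optimal cost, given the information at time $\tau$, is a random convex function $\V_\tau(\xi)$.

In the deterministic case, Rockafellar and Wolenski \cite[Theorem 2.4]{RW} proved that the Hamiltonian flow carries the graphs of the subdifferentials $\partial\V_t$ onto one another; see \cite{HW} for arcs of bounded variation and \cite{DH} for discrete time. When the Hamiltonian has a Lipschitz gradient, the flow is a homeomorphism between these graphs, because an ordinary differential equation can be solved in both directions of time. Every subgradient then lies on exactly one characteristic issued at time $0$.

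\'Alvarez, Deride and Hermosilla \cite{ADH} took up the stochastic version of this theory, for difference equations. Assuming qualification conditions and the existence of a minimizer, they show that the subgradients at the initial time are the initial data of Hamiltonian trajectories. In continuous time, statements of this kind go back to Bismut \cite{Bis}. They concern one trajectory at a time and leave the global question open. \emph{For a given realization of the noise, does every subgradient of $\V_t$ lie on exactly one characteristic issued at time $0$?} Non-anticipativity rules out the deterministic argument.

Positive answers are known in special cases. If the diffusion is uncontrolled and the optimal feedback is Lipschitz, the theory of stochastic flows \cite{Kun} applies. For linear-quadratic problems with random coefficients, Tang \cite{Tang} proved that the flow is invertible, and this was the key to his solution of the backward stochastic Riccati equation. In one dimension, El Karoui and Mrad \cite{EM} represent a marginal utility as the costate composed with the inverse of the optimal flow, under regularity assumptions on the utility field. For nonlinear problems with controlled diffusion, the Hamiltonian system is a fully coupled forward-backward equation. It is well posed in $L^2$ under monotonicity conditions \cite{HP,PW}, and $L^p$ estimates hold under further restrictions \cite{MWZZ,MY}. Li and Yu \cite{LY} observe that the lack of such estimates prevents the use of Kolmogorov's criterion for linear-convex problems. We know of no earlier invertibility theorem or counterexample for this class in several dimensions.

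Our main contribution is to show that invertibility has a threshold, and to determine it asymptotically. We assume that the Hamiltonian has a Lipschitz gradient and that its curvature in the variable dual to $\sigma$ lies in $[\lambda_-,\lambda_+]$, with $\lambda_->0$; the precise hypotheses are \eqref{hA}--\eqref{hC} below. Set
\[
\delta=\frac{\lambda_+-\lambda_-}{2\sqrt{\lambda_-\lambda_+}},
\]
and let $\delta_n$ be the supremum of the values of $\delta$ for which every such problem in $\R^n$ has a flow of homeomorphisms. Theorems \ref{thm:main} and \ref{thm:merge} give $\delta_1=+\infty$ and
\[
\frac35\le(n-1)\,\delta_n\le1\quad(n\ge2),\qquad\qquad\lim_{n\to\infty}(n-1)\,\delta_n=1 .
\]
In the plane, for instance, the flow is invertible when $\lambda_+/\lambda_-\le3$, and it can fail to be when $\lambda_+/\lambda_->3+2\sqrt2$. In the whole range $(n-1)\delta<1$ we prove that every subgradient is reached. No smoothness, strict convexity or finiteness of $g$ is needed for the positive results. The failure is not visible on any fixed pair of characteristics, since these never meet, whatever the value of $\delta$ (Lemma \ref{lem:moments}). It takes place on a random segment of initial states.

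We do not determine $\delta_n$ for a fixed $n\ge2$. Our hypotheses allow terminal constraints, but not pathwise state constraints.

Several ideas are borrowed. The positive moment estimate uses Burkholder's function, and the two-move martingale of Section \ref{sec:merge} adapts his extremal examples \cite{Bur}. The exponents $1\pm1/k$ that appear below, and Burkholder functionals with negative exponent, are familiar from quasiconformal theory \cite{AIPS}. The passage from an integrable distortion to a continuous inverse follows Ball \cite{Ball}, and Lemma \ref{lem:sphere} uses an argument of Healey and Kr\"omer \cite{HK}. The material of Section \ref{sec:bolza} is classical in substance.

\subsection{Notation and essentials}

The Brownian motion $W$ is $d$-dimensional, $(\mathscr G_t)$ is its augmented filtration, and $\E^t$ is the conditional expectation given $\mathscr G_t$. We usually omit $\omega$. We write $a\cdot b$ and $|a|$ for the Euclidean product and norm, also for matrices and finite families of matrices, and $\|\cdot\|$ for the operator norm. The standard basis of $\R^n$ is $e_1,\dots,e_n$. The letter $C$ denotes constants that may change from line to line.

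We denote by $\mathscr I_\tau$ the Hilbert space of $\R^n$-valued It\^o processes $dx=v\,dt+\sigma\,dW$ on $[\tau,T]$, normed by
\[
\|x\|_{\mathscr I}^2=\E|x_\tau|^2+\E\int_\tau^T(|v|^2+|\sigma|^2)\,dt .
\]
For a closed proper convex function $\varphi$, the point $\prox_\varphi(z)$ is the minimizer of $\varphi+\frac12|\cdot-z|^2$. The map $(x,\eta)\mapsto x+\eta$ is a bi-Lipschitz bijection from $\gph\partial\varphi$ onto $\R^n$, with inverse $z\mapsto(\prox_\varphi z,\,z-\prox_\varphi z)$. This is Minty's parametrization \cite[Ch.~12]{RWets}.

We use the following facts about a continuous map $f\in W^{1,r}_{\rm loc}(\R^n;\R^n)$ with $r>n$; see \cite{FG}. It is differentiable almost everywhere, maps null sets to null sets, and satisfies the area formula. The rows of $\cof Df$ are divergence free. For a ball $O$ and almost every $y\notin f(\partial O)$, the Brouwer degree is
\begin{equation}\label{eq:deg}
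\deg(f,O,y)=\sum_{z\in O,\ f(z)=y}\operatorname{sign}\det Df(z).
\end{equation}

\section{Stochastic Convex Bolza Problems}\label{sec:bolza}

The Hamiltonian of \eqref{P} is
\[
H_t(x,p,q):=\sup_{v\in\R^n,\ \sigma\in\R^{n\times d}}\{p\cdot v+q\cdot\sigma-L_t(x,v,\sigma)\}.
\]
It is concave in $x$ and convex in $(p,q)$. Until Section \ref{sec:LC} we work under three hypotheses:
\begin{equation}\tag{A}\label{hA}
\begin{cases}
L\text{ is a progressively measurable normal convex integrand;}\\
g\text{ is a $\mathscr G_T$-measurable normal convex integrand;}
\end{cases}
\end{equation}
\begin{equation}\tag{B}\label{hB}
\begin{cases}
H_t\text{ is finite and $\nabla H_t$ is Lipschitz, uniformly in }(t,\omega);\\
\E\int_0^T\big(|H_t(0)|+|\nabla H_t(0)|^2\big)\,dt<+\infty;\\
-\bar p\in\partial g(\bar x)\text{ and }g(\bar x)\in L^1\text{ for some }\bar x,\bar p\in L^2(\mathscr G_T);
\end{cases}
\end{equation}
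and, for some constants $0<\lambda_-<\lambda_+$,
\begin{equation}\tag{C}\label{hC}
H_t-\tfrac12\lambda_-|q|^2\quad\text{and}\quad\tfrac12\lambda_+|q|^2-H_t\quad\text{are convex in }q .
\end{equation}
Multiplying $L$ and $g$ by $\sqrt{\lambda_-\lambda_+}$ changes neither $\delta$ nor the optimal trajectories. We therefore assume $\lambda_-\lambda_+=1$, and define $k\in(0,1)$ by
\begin{equation}\label{eq:k}
\lambda_\pm=\frac{1\pm k}{1\mp k},\qquad\text{so that}\qquad\delta=\frac{2k}{1-k^2}=\frac k{1+k}+\frac k{1-k}.
\end{equation}

The costs have the affine minorants
\begin{equation}\label{eq:minor}
L_t(x,v,\sigma)\ge-H_t(0)-\nabla_xH_t(0)\cdot x,\qquad g(x)\ge g(\bar x)-\bar p\cdot(x-\bar x).
\end{equation}
Hence the conditional cost $\mathcal C_\tau(x):=\E^\tau[\int_\tau^TL_t(x,v,\sigma)\,dt+g(x_T)]$ is well defined in $\R\cup\{+\infty\}$ for every $x\in\mathscr I_\tau$.

\subsection{Hamiltonian trajectories}

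\begin{dfn}
A pair $x,p\in\mathscr I_\tau$ is a \emph{Hamiltonian trajectory} on $[\tau,T]$ if
\begin{equation}\label{eq:ham}
dx=\nabla_pH\,dt+\nabla_qH\,dW,\qquad dp=-\nabla_xH\,dt+q\,dW,\qquad-p_T\in\partial g(x_T),
\end{equation}
where the gradients of $H_t$ are evaluated at $(x_t,p_t,q_t)$.
\end{dfn}

From now on, $\Delta$ denotes the difference of a quantity along two trajectories.

\begin{prop}\label{prop:exist}
For every $z\in L^2(\mathscr G_\tau)$ there is a unique Hamiltonian trajectory with $x_\tau-p_\tau=z$. Any two Hamiltonian trajectories satisfy, almost surely,
\begin{equation}\label{eq:mono}
\Delta x_t\cdot\Delta p_t\le0\qquad\forall t\in[\tau,T].
\end{equation}
\end{prop}

\begin{proof}
The drift of $\Delta x\cdot\Delta p$ is
\[
\mathcal D=\Delta\nabla_pH\cdot\Delta p+\Delta\nabla_qH\cdot\Delta q-\Delta\nabla_xH\cdot\Delta x,
\]
and $\mathcal D\ge0$ because $H$ is concave-convex. Since $\Delta x_T\cdot\Delta p_T\le0$, we obtain \eqref{eq:mono}.

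For existence we use continuation \cite{HP,PW}. Replace $H$ in \eqref{eq:ham} by $H^\theta=\theta H+\frac12(1-\theta)|q|^2$, with $\theta\in[0,1]$, and add square-integrable sources $f=(f_1,f_2,f_3)$ to the three gradients. Consider two solutions, with possibly different $z$ and $f$, and put
\[
\mathcal N^2=\E\sup_t(|\Delta x|^2+|\Delta p|^2)+\E\int|\Delta q|^2dt .
\]
It\^o's formula and the identity $2\Delta x_\tau\cdot\Delta p_\tau=|\Delta x_\tau|^2+|\Delta p_\tau|^2-|\Delta z|^2$ give
\[
\E\big(|\Delta x_\tau|^2+|\Delta p_\tau|^2\big)+2\,\E\int\mathcal D\,dt\le\E|\Delta z|^2+C\|\Delta f\|_{L^2}\,\mathcal N .
\]
By \eqref{hB} and \eqref{hC}, $|\Delta q|^2\le C(\mathcal D+|\Delta x|^2+|\Delta p|^2)$. Reading both equations forward in time and applying Gronwall's lemma, we get
\[
\mathcal N\le C\big(\|\Delta z\|_{L^2}+\|\Delta f\|_{L^2}\big)
\]
with $C$ independent of $\theta$. This proves uniqueness. By the contraction principle it also shows that solvability for all $f$ passes from $\theta$ to a neighborhood of $\theta$ of fixed size.

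For $\theta=0$ the process $x-p$ is determined by $z$ and $f$. The terminal condition prescribes $p_T=\prox_g(x_T-p_T)-(x_T-p_T)$, which lies in $L^2$ by \eqref{hB}. Martingale representation then gives $(p,q)$.
\end{proof}

\subsection{Subgradients of the value function}

The next result is the continuous-time counterpart of \cite[Theorems 3.2 and 3.3]{ADH}.

\begin{prop}\label{prop:local}
For each $\tau$ there is a $\mathscr G_\tau$-measurable normal convex integrand $\V_\tau$ such that
\begin{equation}\label{eq:V}
\V_\tau(\xi)=\essinf\{\mathcal C_\tau(x)\mid x\in\mathscr I_\tau,\ x_\tau=\xi\}\qquad\forall\xi\in L^2(\mathscr G_\tau).
\end{equation}
For $\xi,\eta\in L^2(\mathscr G_\tau)$, we have $\eta\in\partial\V_\tau(\xi)$ a.s.\ if and only if some Hamiltonian trajectory has $(x_\tau,p_\tau)=(\xi,-\eta)$. In that case $x$ attains the infimum.
\end{prop}

\begin{proof}
Let $(x,p)$ be a Hamiltonian trajectory. By \cite[Theorem 37.5]{Roc}, $(-\nabla_xH,p,q)\in\partial L(x,v,\sigma)$ and $L=p\cdot v+q\cdot\sigma-H$ along it. The subgradient inequalities at $\bar x$ and $x_T$ show that $g(x_T)\in L^1$. So the cost is integrable, and It\^o's formula gives
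\begin{equation}\label{eq:weak}
\mathcal C_\tau(x')\ge\mathcal C_\tau(x)-p_\tau\cdot(x'_\tau-x_\tau)\qquad\forall x'\in\mathscr I_\tau .
\end{equation}
Let $(x^z,p^z)$ be the trajectory of Proposition \ref{prop:exist}, and define
\[
\V_\tau(\xi):=\sup_{z\in\mathbb Q^n}\{\mathcal C_\tau(x^z)-p^z_\tau\cdot(\xi-x^z_\tau)\}.
\]
By \eqref{eq:weak}, $\mathcal C_\tau(x')\ge\V_\tau(x'_\tau)$ for every $x'$. For rational $z$ it follows that $\V_\tau(x^z_\tau)=\mathcal C_\tau(x^z)$ and $x^z_\tau=\prox_{\V_\tau}(z)$.

For any Hamiltonian trajectory, \eqref{eq:mono} gives $|x_\tau-x_\tau^z|\le|x_\tau-p_\tau-z|$. Let the rational point $z$ tend to $x_\tau-p_\tau$, for each $\omega$, in this inequality and in \eqref{eq:weak} with $x'=x^z$. We obtain $-p_\tau\in\partial\V_\tau(x_\tau)$ and $\mathcal C_\tau(x)=\V_\tau(x_\tau)$. Conversely, if $\eta\in\partial\V_\tau(\xi)$, the trajectory with $z=\xi+\eta$ starts at $(\xi,-\eta)$, by Minty's parametrization.

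It remains to prove \eqref{eq:V}. Localizing on the events $\{\V_\tau(\xi)\le N\}$, we may assume $\E\V_\tau(\xi)<+\infty$. The points $\xi_j=\prox_{\V_\tau/j}(\xi)$ satisfy $\V_\tau(\xi_j)+\frac j2|\xi_j-\xi|^2\le\V_\tau(\xi)$, so $\xi_j\to\xi$ in $L^2$. Since $j(\xi-\xi_j)\in\partial\V_\tau(\xi_j)$, there is a process $x^j$ starting at $\xi_j$ with $\mathcal C_\tau(x^j)\le\V_\tau(\xi)$.

The quadratic growth of $H$ gives $|v|^2+|\sigma|^2\le C(L^++|x|^2+\gamma)$ with $\gamma$ integrable. With Gronwall's lemma and \eqref{eq:minor}, this yields
\[
\|x^j\|_{\mathscr I}^2\le C\Big(1+\E\int L^+dt\Big)\le C(1+\|x^j\|_{\mathscr I}).
\]
The functional $\E\,\mathcal C_\tau$ is convex and lower semicontinuous. A weak limit point $x$ of $(x^j)$ therefore starts at $\xi$ and has $\E\,\mathcal C_\tau(x)\le\E\V_\tau(\xi)$. Hence $\mathcal C_\tau(x)=\V_\tau(\xi)$.
\end{proof}

\begin{rem}
The value function in \cite{ADH} depends on the mean of the state. We condition on $\mathscr G_\tau$ instead, because subgradients of that function need not propagate to intermediate times, contrary to the last assertion of \cite[Theorem 3.2]{ADH}. In the notation of that paper, take $\tau=0$, $T=2$, $g=0$, a trivial $\mathscr G_0$ and a fair sign $\epsilon$ revealed at time $1$. Put $a=2-\epsilon$, $L_1=\frac12(v-\epsilon)^2$ and $L_2=\frac12(ax^2+v^2)$. Then
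\[
x_0=0,\qquad x_1=x_2=\frac{\epsilon}{1+a},\qquad p_0=p_1=-ax_1,\qquad p_2=0
\]
is a Hamiltonian trajectory with $\E x_1=\frac18$ and $-\E p_1=-\frac18$. The value function at time $1$ is $\frac34\xi^2$, whose derivative at $\frac18$ is $\frac3{16}$.
\end{rem}

\section{The global method of characteristics}\label{sec:flow}

For $z\in\R^n$, let $(x_t(z),p_t(z))$ be the Hamiltonian trajectory on $[0,T]$ with $x_0-p_0=z$, and set
\begin{equation}\label{eq:AB}
A_t(z):=x_t(z)-p_t(z),\qquad B_t(z):=x_t(z)+p_t(z).
\end{equation}
By Proposition \ref{prop:local}, $A_t$ is the Hamiltonian flow from $\gph\partial\V_0$ to $\gph\partial\V_t$, written in Minty's coordinates. Our main result is the following.

\begin{teo}\label{thm:main}
Assume \eqref{hA}--\eqref{hC} and $(n-1)\delta<1$. Then $(x_t(z),p_t(z))$ has a version that is continuous in $(t,z)$, and the following holds almost surely, for all $t\in[0,T]$ at once.
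\begin{enumerate}
\item[(a)] The map $A_t:\R^n\to\R^n$ is onto, and almost every point has exactly one preimage.
\item[(b)] If $(n-1)\delta\le3/5$, then $A_t$ is a homeomorphism, and $A_t$ and $A_t^{-1}$ are locally H\"older continuous.
\item[(c)] The conclusion of (b) also holds if $(n-1)\delta\le1-\varepsilon$ and $n\ge n_0(\varepsilon)$, where $n_0$ depends only on $\varepsilon\in(0,1)$.
\end{enumerate}
In particular, for each $t$, almost surely,
\begin{equation}\label{eq:graph}
\gph\partial\V_t=\{(x_t(z),-p_t(z))\mid z\in\R^n\},
\end{equation}
and in cases (b) and (c) each point of this graph comes from exactly one $z$.
\end{teo}

The proof has three parts. We first estimate the distance between two characteristics, from above and from below. We then bound the distortion of the linearized flow. Finally, we invert the flow by means of the degree.

\subsection{Estimates for two characteristics}

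\begin{dfn}\label{dfn:sub}
Fix a constant $C_0$. A pair $A,B\in\mathscr I_0$, with $dA=\mathsf a\,dt+\alpha\,dW$ and $dB=\mathsf b\,dt+\beta\,dW$, is \emph{$k$-subordinate} if
\[
|B|\le|A|,\qquad|\alpha|\le k|\beta|+C_0|A|,\qquad|\mathsf a|+|\mathsf b|\le C_0(|A|+|\beta|).
\]
A \emph{$k$-family} is a family $(A(z),B(z))_{z\in\R^n}$ such that $A_0(z)=z$ and the difference of any two members is $k$-subordinate.
\end{dfn}

\begin{lemma}\label{lem:family}
The processes \eqref{eq:AB} form a $k$-family, for a suitable $C_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, $|\Delta B|^2\le|\Delta x|^2+|\Delta p|^2\le|\Delta A|^2$. Write $\Delta\nabla_qH=\sigma'+\sigma''$, where $\sigma'$ is the increment due to $q$ alone and $|\sigma''|\le C|\Delta A|$. By \eqref{hC}, $(\sigma'-\lambda_-\Delta q)\cdot(\sigma'-\lambda_+\Delta q)\le0$. In view of \eqref{eq:k}, this reads
\[
(1-k^2)\big(|\sigma'|^2+|\Delta q|^2\big)\le2(1+k^2)\,\sigma'\cdot\Delta q .
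\]
Hence $|\sigma'-\Delta q|\le k|\sigma'+\Delta q|$ and $|\Delta q|\le|\sigma'+\Delta q|$. The diffusion coefficients of $\Delta A$ and $\Delta B$ are $\sigma'\mp\Delta q+\sigma''$, and their drifts are bounded by $C(|\Delta A|+|\Delta q|)$.
\end{proof}

In the rest of the section we use only Definition \ref{dfn:sub}. Thus (a)--(c) will be proved for every $k$-family, with $\delta=2k/(1-k^2)$. The constants $C$ depend only on $n,k,C_0,T$ and the chosen parameters.

\begin{lemma}\label{lem:moments}
Let $(A,B)$ be $k$-subordinate with $A_0\ne0$, and let
\begin{equation}\label{eq:rs}
0<r<\frac1k+1,\qquad0<s<\frac1k-1 .
\end{equation}
Then
\[
\E\sup_t|A_t|^r\le C|A_0|^r,\qquad\E\sup_t|A_t|^{-s}\le C|A_0|^{-s},\qquad\|A\|_{\mathscr I}+\|B\|_{\mathscr I}\le C|A_0| .
\]
\end{lemma}

\begin{proof}
Fix a real number $\mu$, of either sign, with $1<|\mu|<1/k$, and put $\theta=1+1/\mu>0$. For $0\le b<a$ let
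\[
w=a+b/\mu,\qquad U(a,b)=(a-b)\,w^\mu .
\]
Direct differentiation gives
\[
U_b=-\theta\,b\,w^{\mu-1},\qquad U_a=\theta\,w^{\mu-1}\big(\mu a+(1-\mu)b\big)\le\theta\mu^2a\,w^{\mu-1}.
\]
We have $a-b\le w$ and $\mu(\mu-1)>0$. The second derivative of $U$ in a direction $(a',b')$, with $w'=a'+b'/\mu$, is therefore at most
\[
w^{\mu-1}\big(2\mu(a'-b')w'+\mu(\mu-1)w'^2\big)=\theta\,w^{\mu-1}(\mu^2a'^2-b'^2).
\]
The function $\mathcal U(X,Y)=U(|X|,|Y|)$ is $C^2$ on $\{|Y|<|X|\}$, because $U_b(a,0)=0$. Splitting vectors $X',Y'$ into radial and tangential parts, we obtain from the three estimates above that
\begin{equation}\label{eq:hess}
D^2\mathcal U\,[(X',Y'),(X',Y')]\le\theta\,w^{\mu-1}\big(\mu^2|X'|^2-|Y'|^2\big).
\end{equation}

Choose $\ell$ with $|\mu|k<\ell<1$, and let $Z=\mathcal U(A,\ell B)$ up to the first zero of $A$. Then $w$ is comparable to $|A|$, $Z$ is comparable to $|A|^{1+\mu}$, and $|\nabla\mathcal U|\le C|A|^\mu$. Moreover $\mu^2|\alpha|^2-\ell^2|\beta|^2\le-c|\beta|^2+C|A|^2$ for some $c>0$. By \eqref{eq:hess}, the drift of $Z$ is at most
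\[
|A|^{\mu-1}\big(-c'|\beta|^2+C|A||\beta|+C|A|^2\big)\le CZ .
\]
So $e^{-Ct}Z_t$ is a positive local supermartingale, and the maximal inequality gives
\[
\Prob\Big(\sup_t|A_t|^{1+\mu}\ge N|A_0|^{1+\mu}\Big)\le C/N\qquad\forall N>0 .
\]
With $\mu<-1$ this shows that $A$ never vanishes. Taking $|\mu|$ close to $1/k$ gives the first two estimates.

Finally, the nonnegative process $|A|^2-|B|^2$ has drift at most $-c|\beta|^2+C|A|^2$. Hence $\E\int|\beta|^2dt\le C|A_0|^2$, and the last estimate follows.
\end{proof}

The condition $(n-1)\delta<1$ implies $2(n-1)k<1$. By \eqref{eq:k}, we may then fix $r$ and $s$ satisfying \eqref{eq:rs} and
\begin{equation}\label{eq:rs2}
r>n,\qquad(n-1)\Big(\frac1r+\frac1s\Big)<1 .
\end{equation}
By Kolmogorov's criterion in $C([0,T])$, every $k$-family has a version that is continuous in $(t,z)$. We always use this version.

\begin{lemma}\label{lem:sphere}
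Suppose $(n-1)\delta<1$. For every $k$-family,
\[
\lim_{\epsilon\downarrow0}\ \sup_{\rho>0}\ \Prob\Big(\min_{t\le T,\ |z|=\rho}|A_t(z)-A_t(0)|\le\epsilon\rho\Big)=0 .
\]
\end{lemma}

\begin{proof}
For unit vectors $e$ put $F_t(e)=(A_t(\rho e)-A_t(0))/\rho$. By \eqref{eq:rs2} there is $\gamma$ with $(n-1)/s<\gamma<1-(n-1)/r$. Apply Lemma \ref{lem:moments} and Kolmogorov's criterion on the unit sphere. The maps $F_t$ then have a common $\gamma$-H\"older constant $N\ge1$ with $\E N^r\le C$. Also, $I=\int\sup_t|F_t(e)|^{-s}de$ satisfies $\E I\le C$. These bounds do not depend on $\rho$.

If $|F_t(e)|\le\epsilon\le1$ for some $t$ and $e$, then $|F_t|\le2\epsilon$ on a cap of radius $(\epsilon/N)^{1/\gamma}$. Hence
\[
I\,N^{(n-1)/\gamma}\ge c\,\epsilon^{(n-1)/\gamma-s}.
\]
The right-hand side tends to $+\infty$ as $\epsilon\downarrow0$, while the left-hand side is bounded in probability.
\end{proof}

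\subsection{Distortion of the linearized flow}

A $k$-family is \emph{linear} if it has the form $(J_tz,Y_tz)$ for matrix processes $J$ and $Y$. If $(n-1)\delta<1$, Lemma \ref{lem:sphere} shows that $J_t$ is invertible for all $t$. Since $J_0$ is the identity, $\det J_t>0$. For $m>n$ define
\[
\mathcal K_m(J):=\|J^{-1}\|^m\det J\quad\text{if }\det J>0,\qquad\mathcal K_m(J):=+\infty\quad\text{otherwise}.
\]
This function is continuous with values in $[0,+\infty]$, because $\mathcal K_m(J)\ge\|J^{-1}\|^{m-n}$. The most contracted direction of $J_t$ is random, so Lemma \ref{lem:moments} does not bound $\|J_t^{-1}\|$ directly.

\begin{lemma}\label{lem:dist}
Under the hypothesis of Theorem \ref{thm:main}(b) or (c), there is $m>n$ such that every linear $k$-family satisfies $\E\sup_t\mathcal K_m(J_t)\le C$.
\end{lemma}

\begin{proof}[Proof in case (b)]
At the upper endpoints of \eqref{eq:rs}, $2/s+1/r=\delta(3+k)/2$. If $n\ge2$, then $k<\delta/2\le3/10$. We may therefore choose $r$ and $s$ with
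\begin{equation}\label{eq:rs3}
(n-1)\Big(\frac2s+\frac1r\Big)<1 .
\end{equation}
Let $\varsigma$ be the least singular value of $J_t$, and let $I=\int\sup_t|J_te|^{-s}de$. We have $|J_te|\le2\varsigma$ on a cap of radius $\varsigma/\|J_t\|$, so $\varsigma^{\,n-1-s}\le CI\|J_t\|^{n-1}$. Since $\det J_t\le\varsigma\|J_t\|^{n-1}$, it follows that
\[
\mathcal K_m(J_t)\le\varsigma^{1-m}\|J_t\|^{n-1}\le C\,I^\vartheta\,\|J_t\|^{(n-1)(1+\vartheta)},\qquad\vartheta=\frac{m-1}{s-n+1}.
\]
By Lemma \ref{lem:moments} and H\"older's inequality, it suffices to have $\vartheta+(n-1)(1+\vartheta)/r<1$. For $m=n$ this is \eqref{eq:rs3}, so it holds for some $m>n$.
\end{proof}

\begin{proof}[Proof in case (c)]
We construct a supermartingale comparable to $|J^{-\top}e|^{n+1}\det J$, for a fixed unit vector $e$. Throughout, $n$ is large in terms of $\varepsilon$. Constants in $O(\cdot)$ are absolute, while $C$ may depend on $n$.

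\emph{Step 1: Notation.} Write $dJ=(\mathsf a\,dt+\alpha\,dW)J$ and $dY=(\mathsf b\,dt+\beta\,dW)J$. Here $\alpha$ and $\beta$ are families of $d$ matrices, and every quadratic expression in such families is summed over the index of the noise. The matrix $\Gamma=YJ^{-1}$ satisfies $\|\Gamma\|\le1$ and
\[
d\Gamma=\Lambda\,dW+(\mathsf b-\Gamma\mathsf a-\Lambda\alpha)\,dt,\qquad\Lambda=\beta-\Gamma\alpha .
\]
Subordination gives $|\alpha y|\le k'|\Lambda y|+C|y|$ for all $y\in\R^n$, where $k'=k/(1-k)$. Since $2k\le\delta$, we have $2(n+2)k'\le1-\varepsilon/2$.

Put $u=J^{-\top}e/|J^{-\top}e|$, $\zeta=\Gamma u$, and
\[
\mathcal E=\big(|\Lambda u|^2+n^{-1}|\Lambda|^2+n^{-2/3}|\Lambda^\top\zeta|^2\big)^{1/2}+C_1 .
\]
For a large enough constant $C_1$,
\begin{equation}\label{eq:E}
|\alpha u|^2+n^{-1}|\alpha|^2\le k'^2\mathcal E^2,\qquad|\alpha|\le n^{-1/2}\mathcal E,\qquad|\mathsf a|+|\mathsf b|\le C\mathcal E .
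\end{equation}
Let $w$ be the component of $\alpha^\top u$ orthogonal to $u$.

\emph{Step 2: The process to be estimated.} Let $M=\log\det J+(n+1)\log|J^{-\top}e|$. By It\^o's formula, $dM=\mu\,dW+\nu\,dt$ with
\begin{align*}
\mu&=\tr\alpha-(n+1)\,u\cdot\alpha u,\\
2\nu&\le-\tr\alpha^2+(n+1)\big(2u\cdot\alpha^2u+|\alpha^\top u|^2-2|u\cdot\alpha u|^2\big)+C\mathcal E\\
&\le|\alpha|^2+(n+1)\big(3|\alpha u|^2+\tfrac32|w|^2\big)+C\mathcal E .
\end{align*}
In an orthonormal basis that starts with $u$, the entries of $w$ are off-diagonal entries of $\alpha$. Hence $|\tr\alpha|^2\le n(|\alpha|^2-|w|^2)$, and
\[
|\mu|^2\le2(n+1)^2|\alpha u|^2+2n\big(|\alpha|^2-|w|^2\big).
\]
When the two bounds are added, the coefficient of $|w|^2$ is nonpositive for $n\ge3$. Thus, by \eqref{eq:E},
\begin{equation}\label{eq:mu}
|\mu|^2+2\nu^+\le2(n+2)^2k'^2\mathcal E^2+C\mathcal E\le\tfrac12(1-\varepsilon/2)^2\mathcal E^2+C\mathcal E .
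\end{equation}

\emph{Step 3: A bounded process with large quadratic variation.} Let
\[
\Xi=\big(\zeta,\ n^{-1/2}\Gamma,\ n^{-1/3}\Gamma^\top\zeta\big),\qquad d\Xi=\Theta\,dW+\Upsilon\,dt .
\]
Then $|\Xi|^2\le2+n^{-2/3}$. In the drifts below we omit the terms containing $\mathsf a$ or $\mathsf b$, which are bounded by $C\mathcal E$. The process $u$ has diffusion coefficient $-w$ and drift $O(|\alpha|^2)=O(\mathcal E^2/n)$. We examine the three components of $\Xi$.
\begin{itemize}
\item The process $\zeta$ has diffusion coefficient $\Lambda u-\Gamma w=\Lambda u+O(n^{-1/2}\mathcal E)$ and drift $-\Lambda(\alpha u+w)+O(\mathcal E^2/n)$. This drift is $O(\mathcal E^2)$. Its product with $\zeta$ is $O(|\Lambda^\top\zeta||\alpha|+\mathcal E^2/n)=O(n^{-1/6}\mathcal E^2)$.
\item The product of $n^{-1/2}\Gamma$ with its drift is $O(n^{-1}|\Lambda||\alpha|)=O(\mathcal E^2/n)$.
\item The process $\Gamma^\top\zeta$ has diffusion coefficient $\Lambda^\top\zeta+O(\mathcal E)$ and drift $\Lambda^\top(\Lambda u-\Gamma w)+O(\mathcal E^2)=O(n^{1/2}\mathcal E^2)$. It contributes $O(n^{-1/6}\mathcal E^2)$ to $\Xi\cdot\Upsilon$.
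\end{itemize}
Consequently,
\begin{equation}\label{eq:Xi}
|\Theta|^2+2\,\Xi\cdot\Upsilon\ge\big(1-O(n^{-1/6})\big)\mathcal E^2-C\mathcal E .
\end{equation}

\emph{Step 4: The supermartingale.} Let $R=\sqrt2/(1-\varepsilon/4)$ and $\gamma=|\Xi|/R$, so that $\gamma\le1-\varepsilon/8$. The function $\psi(y)=(1-|y|)e^{|y|}$ is $C^2$, with
\[
\nabla\psi(y)=-e^{|y|}y,\qquad D^2\psi(y)=-e^{|y|}\big(\mathrm{Id}+y\otimes y/|y|\big).
\]
Put $Z=e^M\psi(\Xi/R)$, and let $\theta\in\R^d$ be the component of $\Theta/R$ in the direction of $\Xi$. The drift of $Z$ equals $\frac12e^{M+\gamma}$ times
\[
(1-\gamma)(|\mu|^2+2\nu)-2\gamma\,\mu\cdot\theta-\gamma|\theta|^2-\frac{|\Theta|^2+2\,\Xi\cdot\Upsilon}{R^2}.
\]
We have $-2\mu\cdot\theta-|\theta|^2\le|\mu|^2$. By \eqref{eq:mu} and \eqref{eq:Xi}, the last expression is at most
\[
\tfrac12\Big((1-\varepsilon/2)^2-(1-\varepsilon/4)^2+O(n^{-1/6})\Big)\mathcal E^2+C\mathcal E .
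\]
For $n\ge n_0(\varepsilon)$ this is bounded above by a constant. Hence $e^{-Ct}Z_t$ is a positive local supermartingale.

Apply the maximal inequality with $e=e_1,\dots,e_n$. It shows that $\sup_t\mathcal K_{n+1}(J_t)$ has bounded moments of every order less than $1$. For $n<m<n+1$ and $\vartheta=m/(n+1)$ we have $\mathcal K_m=\mathcal K_{n+1}^\vartheta\det^{1-\vartheta}$. Since $\sup_t\det J_t$ is bounded in $L^{r/n}$ and $r>n$, H\"older's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: Surjectivity.} By Lemma \ref{lem:sphere} and the Borel--Cantelli lemma, there are balls $O_j\uparrow\R^n$ centered at the origin such that, almost surely,
\[
\min\{|A_t(z)|\mid t\le T,\ z\in\partial O_j\}\to+\infty .
\]
The map $A_0$ is the identity. By homotopy invariance,
\begin{equation}\label{eq:one}
\deg(A_t,O_j,y)=1
\end{equation}
for all $t$ and all $y$ in a given bounded set, once $j$ is large. Hence every $A_t$ is onto.

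\emph{Step 2: Derivatives.} Let $J^j_t(z)$ be the matrix with columns $j(A_t(z+e_i/j)-A_t(z))$. By Lemma \ref{lem:moments} and Fatou's lemma, almost surely,
\[
\liminf_j\int_O\sup_t|J^j_t(z)|^r\,dz<+\infty\qquad\text{for every ball }O.
\]
Thus $A_t\in W^{1,r}_{\rm loc}$ for all $t$. In particular $A_t$ is locally H\"older continuous.

By Lemma \ref{lem:moments}, the map $z\mapsto(A(z),B(z))$ is Lipschitz with values in the Hilbert space $\mathscr I_0^2$. By Rademacher's theorem it has a derivative $(J(z),Y(z))$ at almost every $z$. Subordination is preserved by scaling and by limits in $\mathscr I_0^2$, so this derivative is a linear $k$-family.

For a continuous function $\Phi:\R^{n\times n}\to[0,+\infty]$, set
\[
\Phi^*(z)=\liminf_j\,\sup_t\Phi(J_t^j(z)).
\]
This quantity is measurable in $(\omega,z)$, and $\Phi(DA_t(z))\le\Phi^*(z)$ whenever $A_t$ is differentiable at $z$. For almost every $z$, a subsequence of $J^j(z)$ converges to $J(z)$ uniformly in $t$, almost surely. Hence $\Phi^*(z)\le\sup_t\Phi(J_t(z))$ almost surely.

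Take $\Phi=1/\det^+$ and use Fubini's theorem. Almost surely, for all $t$, we get $\det DA_t>0$ almost everywhere. Together with \eqref{eq:deg} and \eqref{eq:one}, this proves (a). In cases (b) and (c) take $\Phi=\mathcal K_m$. Lemma \ref{lem:dist} then gives, almost surely,
\begin{equation}\label{eq:KL1}
\mathcal K_m(DA_t)\in L^1_{\rm loc}(\R^n)\qquad\forall t\in[0,T].
\end{equation}

\emph{Step 3: Inversion.} Fix $t$ and an $\omega$ for which the preceding conclusions hold. Let $f=A_t$, and let $h(y)$ be the unique preimage of $y$, defined for almost every $y$. Given a ball $O'$, choose $O=O_j$ so that $f(\partial O)$ avoids $\overline{O'}$ and \eqref{eq:one} holds on $O'$. Then $h(y)\in O$ for almost every $y\in O'$. For $\varphi\in C_c^\infty(O')$, the function $\varphi\circ f$ vanishes near $\partial O$, and
\begin{align*}
\int h_i\,\partial_l\varphi\,dy&=\int_Oz_i\,(\partial_l\varphi)(f)\det Df\,dz=\int_Oz_i\sum_j(\cof Df)_{lj}\,\partial_j(\varphi\circ f)\,dz\\
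&=-\int_O(\cof Df)_{li}\,\varphi(f)\,dz=-\int\big(Df(h)^{-1}\big)_{il}\,\varphi\,dy .
\end{align*}
So $Dh=Df(h)^{-1}$ in the sense of distributions. By the area formula and \eqref{eq:KL1},
\[
\int_{O'}\|Dh\|^m\,dy\le\int_O\mathcal K_m(Df)\,dz<+\infty .
\]
Since $m>n$, the map $h$ has a locally H\"older continuous representative $\bar h$. Preimages of null sets under $f$ are null, because $\det Df>0$ almost everywhere. Hence $\bar h(f(z))=z$ almost everywhere, and by continuity everywhere. Thus $f$ is a homeomorphism with inverse $\bar h$. This proves (b) and (c).

Finally, fix $t$. By Proposition \ref{prop:local}, almost surely $x_t(z)=\prox_{\V_t}(A_t(z))$ for all rational $z$, and by continuity for all $z$. Now \eqref{eq:graph} follows from (a).\qed

\section{Merging of characteristics}\label{sec:merge}

We now show that the constant $1$ in Theorem \ref{thm:main}(c) cannot be increased. The example has the form
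\begin{equation}\label{eq:ex}
\text{Minimize }\ \E\left[\int_0^T\frac{|\sigma_t|^2}{2\lambda(t)}\,dt+g(x_T)\right]\quad\text{subject to}\quad dx_t=\sigma_t\,dW_t,
\end{equation}
so that $H_t=\frac12\lambda(t)|q|^2$. Only the terminal cost is random.

\begin{teo}\label{thm:merge}
Let $n\ge2$ and $(n-1)\delta>1$. There are a nonrandom two-valued function $\lambda:[0,T]\to[\lambda_-,\lambda_+]$ and a terminal cost $g$ with the following properties.
\begin{enumerate}
\item[(a)] The function $g$ is strongly convex and has a Lipschitz gradient, with nonrandom constants. It equals $\frac12|x|^2$ outside a nonrandom ball.
\item[(b)] Problem \eqref{eq:ex} satisfies \eqref{hA}--\eqref{hC}, and its Hamiltonian trajectories have a version that is continuous in $(t,z)$.
\item[(c)] Almost surely there is a segment of length $2$ on which $x_0(z)=z/2$, while $(x_T(z),p_T(z))$ is constant.
\end{enumerate}
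\end{teo}

We shall prescribe a family of trajectories and then build a terminal cost for which they are Hamiltonian. Many small cubes are squeezed in the direction $e_1$ and stretched in the other directions. The martingale property forces all but one of them to stop along the way. The remaining cube becomes a thin plate, which contains enough smaller cubes to repeat the procedure. The terminal cost is assembled from the following pieces.

\begin{lemma}\label{lem:patch}
Let $0<\ell_0<\ell<1$. There is $C_2\ge2$ with the following property. For each $\gamma\in[-\ell_0,\ell_0]$ and each symmetric matrix $G$ with $\|G\|\le\ell_0$, there is a function $\Phi$ with $\ell$-Lipschitz gradient, supported in
\[
\mathcal T:=\{y\in\R^n\mid y_1\ge1/C_2,\ |y|\le C_2\},
\]
such that $\nabla\Phi(e_1+w)=\gamma e_1+Gw$ whenever $|w|\le1/C_2$.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $\ell_0/(1-\epsilon)+10\epsilon\le\ell$. A slowly varying function of $\log|y|$ provides a smooth, compactly supported $\chi:\R^n\to[0,1]$ that equals $1$ near the origin and satisfies
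\[
|y||\nabla\chi|+|y|^2\|D^2\chi\|\le\epsilon .
\]
This bound is invariant under dilations. Suppose that two functions have $\ell'$-Lipschitz gradients, with $\ell'\le1$, and the same value and gradient at $y_0$. By Leibniz's rule, their combination with weights $\chi(\cdot-y_0)$ and $1-\chi(\cdot-y_0)$ has an $(\ell'+5\epsilon)$-Lipschitz gradient.

Start from the function $\gamma(y_1-\epsilon)_+^2/(2(1-\epsilon))$, whose gradient at $e_1$ is $\gamma e_1$. Within distance $1/2$ of $e_1$, combine it with the quadratic function that has Hessian $G$ and the same value and gradient at $e_1$. Then combine the result with the zero function, using a cutoff centered at the origin that equals $1$ on $\{|y|\le2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:merge}]
When $(n-1)\delta=1$ we have $1+1/k>2n-1$. After shrinking the interval $[\lambda_-,\lambda_+]$, we may therefore assume both $(n-1)\delta>1$ and $1+1/k>n$. The continuous version in (b) then exists, by Lemma \ref{lem:moments} and Kolmogorov's criterion.

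\emph{Step 1: Reduction.} Let $t_l=T(1-2^{-l})$. On $[t_{l-1},t_l)$ put $\varsigma=1$ and $\lambda=\lambda_+$ if $l$ is odd, and $\varsigma=-1$ and $\lambda=\lambda_-$ if $l$ is even.

Let $\Psi$ be a $\mathscr G_T$-measurable random function, supported in a nonrandom ball, whose gradient is $\ell$-Lipschitz for a nonrandom $\ell<1$. Define
\[
g=\big(\tfrac14|\cdot|^2+\tfrac12\Psi\big)^*-\tfrac12|\cdot|^2 .
\]
Its curvature lies between $\frac{1-\ell}{1+\ell}$ and $\frac{1+\ell}{1-\ell}$, so (a) and \eqref{hA}--\eqref{hC} hold. In the variables $A=x-p$ and $B=x+p$, the Hamiltonian trajectories are exactly the pairs of square-integrable martingales with
\begin{equation}\label{eq:red}
dA=\varsigma k\,dB,\qquad B_T=\nabla\Psi(A_T).
\end{equation}

\emph{Step 2: Rounds.} By \eqref{eq:k}, we can choose $0<\theta_\pm<1/(1\pm k)$ with $(n-1)k(\theta_++\theta_-)>1$. Let $\sD=\diag(-\theta_-,\theta_+,\dots,\theta_+)$, and let $\eta>0$ be small.

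A \emph{player} carries a pair of diagonal matrices $(\sA,\sB)$, initially $(\mathrm{Id},0)$. A \emph{round} consists of two moves, the first with $\varsigma=1$ and the second with $\varsigma=-1$. If the pair is $(\sA_0,0)$ at the start of the round, each move adds to it
\[
\xi\,(k\sA_0\sD,\ \varsigma\sA_0\sD).
\]
With a conditional probability $\pi\le1/(1+\eta)$ the player \emph{survives} the move, and $\xi=\eta$. Otherwise $\xi=-\eta\pi/(1-\pi)\in[-1,0]$, and the player stops for good. Thus $(\sA,\sB)$ is a martingale, and each increment of $\sA$ is $\varsigma k$ times that of $\sB$. A player who survives the round ends it at $(\sA_0(\mathrm{Id}+2k\eta\sD),0)$.

For a stopped player, the entries of $\sB\sA^{-1}$ are bounded in absolute value by
\[
\max\Big\{\frac{\theta_+}{1-k\theta_+},\ \frac{\theta_-}{1+k\theta_-}\Big\}+C\eta ,
\]
and the maximum is less than $1$. We fix $\eta$ so small that $2k\eta\theta_-<1$, that $\|\sB\sA^{-1}\|\le\ell_0<1$ for all stopped players, and that
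\begin{equation}\label{eq:super}
\Big(\frac{1+2k\eta\theta_+}{1-2k\eta\theta_-}\Big)^{n-1}>(1+\eta)^2 .
\end{equation}
Let $a$ and $b$ denote the last diagonal entries of $\sA$ and $\sB$. We always have $a\ge1/2$ and $\|\sA\|\le2a/(1-k)$. Fix $\ell\in(\ell_0,1)$, take $C_2$ from Lemma \ref{lem:patch}, and set $h=2\sqrt n\,C_2/(1-k)$.

\emph{Step 3: Stages.} A \emph{stage} consists of $j$ rounds. Put
\[
\rho_\pm=(1\pm2k\eta\theta_\pm)^j,\qquad Q=\lfloor\rho_+/(2\rho_-)\rfloor .
\]
By \eqref{eq:super}, we can fix $j$ so large that
\[
Q\ge\max\{2,\rho_+\},\qquad(1+\eta)^{-2j}Q^{n-1}\ge1+(1+\eta)/\eta .
\]
Call the elements of $\{0,\dots,Q-1\}^{n-1}$ \emph{digits}. At the start of a stage all digits are present. If $N$ digits are present before a move, we keep a uniformly chosen subset of $\lfloor N/(1+\eta)\rfloor$ of them, except that at the last move we keep exactly one. The rounding loses at most $(1+\eta)/\eta$ digits in total. By the choice of $j$, the procedure is well defined, and at every move each digit present is kept with probability at most $1/(1+\eta)$.

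\emph{Step 4: One level.} A \emph{level} consists of $S$ stages, with $S$ to be chosen. Its players are the points $i\in\{0,\dots,Q^S-1\}^{n-1}$. Write $i$ in base $Q$, starting with the least significant digit. In stage $l$, a player who has not yet stopped survives as long as its $l$-th digit is kept. After $S$ stages exactly one player remains. This \emph{winner} is uniformly distributed, and it has
\[
\sA=\diag(\rho_-^S,\rho_+^S,\dots,\rho_+^S),\qquad\sB=0 .
\]
Put $D=3hC_2^3\rho_+$, $c_i=(0,Di)$ and $o_i=c_i-he_1$. Player $i$ moves the cube $c_i+[-1,1]^n$: the point $c_i+y$ follows
\begin{equation}\label{eq:motion}
A=o_i+ha\,e_1+\sA y,\qquad B=hb\,e_1+\sB y .
\end{equation}
So the cube rises in the direction $e_1$ as it is stretched. Using the final value of $a$, define $\mathcal T_i=o_i+ha\,\mathcal T$.

We claim that the sets $\mathcal T_i$ are pairwise disjoint. Take two players with final values $a\le a'$. If $a'>C_2^2a$, the first coordinate separates their sets. Otherwise, let $l$ be the last stage in which both took part. Their first $l-1$ digits agree and $a\le\rho_+^l$. The distance between their points $o_i$ is therefore at least
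\[
DQ^{l-1}\ge Da/\rho_+=3hC_2^3a .
\]
Each of the two sets lies within distance $hC_2^3a$ of its own point $o_i$. This proves the claim.

For a stopped player $i$, take $\Phi$ from Lemma \ref{lem:patch} with $\gamma=b/a$ and $G=\sB\sA^{-1}$, and put
\[
\Phi_i=(ha)^2\,\Phi\big((\cdot-o_i)/(ha)\big).
\]
This function is supported in $\mathcal T_i$ and has an $\ell$-Lipschitz gradient. Since $|\sA y|\le ha/C_2$, the final values in \eqref{eq:motion} satisfy
\begin{equation}\label{eq:term}
A\in\mathcal T_i,\qquad B=\nabla\Phi_i(A).
\end{equation}

\emph{Step 5: Iteration.} All the sets $\mathcal T_i$ lie within distance $R=\sqrt n\,DQ^S+h+hC_2\rho_+^S$ of the origin. Since $\rho_-Q\le\rho_+/2$ and $\rho_-<1<\rho_+$, we can fix $S$ with
\begin{equation}\label{eq:S}
\rho_-^SR\le\rho_+^S .
\end{equation}
Let $c^*$ be the final center of the winner's cube. The second level is an independent copy of the first, transformed by $(A,B)\mapsto(c^*+\rho_-^SA,\ \rho_-^SB)$. By \eqref{eq:S}, its sets $\mathcal T_i$ lie in the set of the previous winner, and its cubes lie in the image of the winner's cube. We repeat this indefinitely.

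Let $\Psi$ be the sum of the rescaled functions $\Phi_i$ over all stopped players of all levels. Their supports are disjoint, and their sizes decrease geometrically with the level. The sum therefore converges in $C^1$. It is supported in $\{|y|\le R\}$ and has an $\ell$-Lipschitz gradient.

Number the moves of all levels consecutively. Generate the random choice of move $l$ from the increment of $W$ on $[t_{l-1},t_l]$, and interpolate the motions by conditional expectation. With $\epsilon=(\rho_-/\rho_+)^S$, consider the compact set
\[
\mathcal Z=\Big\{\Big(y_1,\ \sum_{m\ge1}\epsilon^{m-1}D\,i_m\Big)\ \Big|\ |y_1|\le1,\ i_m\in\{0,\dots,Q^S-1\}^{n-1}\Big\}.
\]
By \eqref{eq:S}, $\epsilon DQ^S\le1$. Hence each $z\in\mathcal Z$ lies in the cube $i_1$ of the first level. If the players $i_1,\dots,i_{m-1}$ win their levels, then $z$ has been carried into the cube $i_m$ of level $m$. We let it follow \eqref{eq:motion} until one of its players stops, and keep it fixed afterwards.

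This defines bounded martingales $(A(z),B(z))$ that start at $(z,0)$ and satisfy $dA=\varsigma k\,dB$. For a fixed $z$, some player $i_m$ stops almost surely, and then \eqref{eq:term} gives $B_T=\nabla\Psi(A_T)$. By \eqref{eq:red} and Proposition \ref{prop:exist}, this is the Hamiltonian trajectory issued from $z$, and $x_0(z)=z/2$.

\emph{Step 6: Collapse.} After $m$ levels, the position of $z$ is a continuous function on $\mathcal Z$, and all later displacements are bounded by $C\rho_-^{Sm}$. So the map $z\mapsto(A_T(z),B_T(z))$ that we have constructed is continuous on $\mathcal Z$. It agrees almost surely with the continuous version of the flow on a countable dense subset, and hence on all of $\mathcal Z$.

Finally, let $i_m$ be the winner of level $m$, for every $m$. The corresponding points of $\mathcal Z$ form a segment of length $2$. After $m$ levels its image has length $2\rho_-^{Sm}$, and $B=0$ on it. At time $T$ its image is a single point.
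\end{proof}

\section{Applications to linear-convex problems}\label{sec:LC}

Hypothesis \eqref{hC} fails when the diffusion is only partly controlled or when the control is constrained. In this section we show that smoothness of the costs can take its place. Consider
\begin{equation}\tag{LC}\label{LC}
\begin{cases}
\text{Minimize}&\E\big[\int_0^T(\ell_t(x_t)+\phi_t(u_t))\,dt+g(x_T)\big]\\
\text{subject to}&dx=(Fx+Gu+f)\,dt+(\hat Fx+\hat Gu+\hat f)\,dW,\quad x_0=\xi,
\end{cases}
\end{equation}
over square-integrable progressive controls $u$.

\begin{assumption}\label{ass:LC}
The running data are progressively measurable, and $g$ is $\mathscr G_T$-measurable. The linear maps $F,G,\hat F,\hat G$ are bounded, with $\|\hat G\|\le\Gamma_0$, and $f,\hat f$ are square integrable. The function $\phi_t$ is a normal convex integrand, strongly convex with modulus $\nu>0$, and $\phi_t\ge\phi_t(0)=0$. The functions $\ell_t$ and $g$ are convex, and their gradients are Lipschitz with constants $M_\ell$ and $M_g$. Their values at the origin are integrable, and their gradients there are square integrable.
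\end{assumption}

A closed convex control constraint containing the origin can be included in $\phi_t$. Let $\Phi_{t,s}$ be the fundamental matrix of $dx=Fx\,ds+\hat Fx\,dW$, started at time $t$. Choose $M>0$ such that, for all $t$ and all unit vectors $e$,
\begin{equation}\label{eq:M}
\E^t\left[M_\ell\int_t^T|\Phi_{t,s}e|^2ds+M_g|\Phi_{t,T}e|^2\right]\le M .
\end{equation}
Choose also $\kappa>0$ with $\kappa\ge M\Gamma_0^2/\nu$, and put
\[
\delta=\frac{\kappa}{2\sqrt{1+\kappa}} .
\]

By strong convexity, each $\xi$ has a unique optimal control. It is characterized by the maximum principle \cite{Bis}:
\[
u=\nabla\phi^*(G^\top p+\hat G^\top q),\qquad dp=(\nabla\ell(x)-F^\top p-\hat F^\top q)\,dt+q\,dW,\qquad p_T=-\nabla g(x_T).
\]
In this section $(x_t(\xi),p_t(\xi))$ denotes the optimal state and costate.

\begin{teo}\label{thm:LC}
Let Assumption \ref{ass:LC} hold. Suppose that $(n-1)\delta\le3/5$, or that $(n-1)\delta\le1-\varepsilon$ and $n\ge n_0(\varepsilon)$. Then $(x_t(\xi),p_t(\xi))$ has a version continuous in $(t,\xi)$ such that, almost surely, $x_t$ is a homeomorphism of $\R^n$ for every $t$. For each $t$, the value function of \eqref{LC} satisfies, almost surely,
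\[
\nabla\V_t=-\,p_t\circ x_t^{-1}.
\]
\end{teo}

\begin{proof}
Take two solutions of the optimality system. It\^o's formula and the monotonicity of $\nabla\phi^*$ give
\[
-\Delta x_t\cdot\Delta p_t\ge\E^t\left[\int_t^T\Delta\nabla\ell\cdot\Delta x\,ds+\Delta\nabla g\cdot\Delta x_T\right].
\]
The adjoint equation gives, for every unit vector $e$,
\[
-\Delta p_t\cdot e=\E^t\left[\int_t^T\Delta\nabla\ell\cdot\Phi_{t,s}e\,ds+\Delta\nabla g\cdot\Phi_{t,T}e\right].
\]
Convexity and smoothness imply $|\Delta\nabla\ell|^2\le M_\ell\,\Delta\nabla\ell\cdot\Delta x$, and likewise for $g$. By the Cauchy--Schwarz inequality and \eqref{eq:M},
\begin{equation}\label{eq:coco}
|\Delta p_t|^2\le-M\,\Delta x_t\cdot\Delta p_t .
\end{equation}

Put $\tilde x=x+p/M$ and $\tilde p=\sqrt{1+\kappa}\,p/M$. By \eqref{eq:coco}, $\Delta\tilde x\cdot\Delta\tilde p\le0$. Regard the diffusion coefficient of $\tilde x$ as a function of that of $\tilde p$. It is the gradient of a function whose curvature lies between $(1+\kappa)^{-1/2}$ and $(1+\kappa)^{1/2}$, and these bounds correspond to the stated $\delta$. The proof of Lemma \ref{lem:family} thus shows that $A=\tilde x-\tilde p$ and $B=\tilde x+\tilde p$ have $k$-subordinate differences.

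By \eqref{eq:coco} again,
\begin{equation}\label{eq:bilip}
|\Delta x_t|\le|\Delta A_t|\le\sqrt{1+\kappa}\,|\Delta x_t| .
\end{equation}
A bi-Lipschitz map of $\R^n$ into itself is onto, by invariance of domain. We may therefore use $z=A_0$ as the parameter, and we obtain a $k$-family. By Section \ref{sec:flow}, every $A_t$ is a homeomorphism. By \eqref{eq:bilip}, the map $x_t\circ A_t^{-1}$ is bi-Lipschitz, so $x_t$ is a homeomorphism too.

Finally, start the problem at time $t$. Inequality \eqref{eq:weak} holds for \eqref{LC} by the same computation, and $|\Delta p_t|\le M|\Delta x_t|$ by \eqref{eq:coco}. The optimal costs from rational initial states therefore extend to a convex $C^1$ function $\V_t$. Comparing any solution of the optimality system with the solutions issued from rational states shows that its conditional cost is $\V_t(x_t)$ and that $-p_t=\nabla\V_t(x_t)$. This holds at $x_t(\xi)$ for all rational $\xi$, and by continuity for all $\xi$.
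\end{proof}

\begin{rem}
The threshold is asymptotically sharp for \eqref{LC} as well. In the example of Theorem \ref{thm:merge}, replace the state by $x-\lambda_-p$. It solves \eqref{LC} with
\[
F=\hat F=G=0,\qquad f=\hat f=0,\qquad\ell=0,\qquad\hat Gu=\mathbf 1_{\{\lambda(t)=\lambda_+\}}u,\qquad\phi(u)=\frac{|u|^2}{2(\lambda_+-\lambda_-)},
\]
and with terminal cost $\min_y\{g(y)+|y-\cdot|^2/(2\lambda_-)\}$. We can take $M=1/\lambda_-$ and $1+\kappa=\lambda_+/\lambda_-$, which gives the same $\delta$. A segment of initial states still collapses at time $T$. For unconstrained linear-quadratic problems, on the other hand, the flow is invertible without any restriction on $\delta$ \cite{Tang}. The merging of characteristics is thus a nonlinear effect.
\end{rem}

\end{document}
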